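\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{\textbf{Efficient Information Borrowing for Cox Regression\\ with a Dependent Auxiliary Outcome}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Li, Yang and Ma (2026) proved that borrowing from an auxiliary outcome through a quadratic penalty does not increase the asymptotic variance of a Cox coefficient. Their theorem requires equal covariate effects, orthogonal scores and an information identity for the auxiliary score, and its nonparametric version assumes the root-$n$ expansion. We obtain the guarantee without these conditions and strengthen it to optimality. For covariate effects that are equal, proportional with an unknown factor, or unrelated, we derive the semiparametric information bound under unspecified dependence and construct an estimator that attains it. The covariate effects may be any Sobolev functions of order greater than half the dimension. No smoothness is required of the baseline hazard, the censoring and covariate distributions, or the conditional covariances. We give a necessary and sufficient condition for a strict gain and determine the exact worst-case variance inflation of the penalized estimator. The new estimator can improve on every penalized estimator by an arbitrarily large factor, even under the conditions of the earlier theorem.
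\end{abstract}

\noindent\textbf{Keywords:} auxiliary outcome; balancing weights; information bound; partially linear Cox model.

\section{Introduction}
\label{sec:intro}

A study with a survival endpoint usually records other responses as well, such as the early change in a biomarker. Such a response can be informative in two ways. Its mean may depend on baseline covariates much as the log hazard does, and its residual may be correlated with the event process of the same subject. Both features are to be expected when the two outcomes reflect one disease. How much can the auxiliary response then contribute to estimation of a log hazard ratio, and can all of this contribution be recovered without modeling the dependence?

Several lines of work bear on this question. For survival data alone, information bounds and efficient estimators in partially linear Cox models are given by \citet{sasieni}, \citet{huang} and \citet{zhong}, and \citet{hayakawa} study debiased kernel estimators. Precision has been improved by using working models for secondary outcomes \citep{chen}, predicted event times \citep{zhuang} and source populations \citep{zheng}. The use of correlation between regression equations goes back to \citet{zellner}, and \citet{gray} consider optimal weights for correlated failure times. Efficiency theory for finitely many conditional moment restrictions is developed by \citet{chamberlain}, \citet{ai} and \citet{hristache}. Our problem couples one such restriction to a continuum of martingale restrictions through an unknown function.

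Write $W=(Z,X)$, where $Z\in\R^p$ contains the covariates of interest and $X$ the adjustment covariates. The auxiliary outcome $Y$ and the hazard of the event time $T$ satisfy
\begin{align}
Y&=\alpha_{00}+Z^\top\alpha_0+f_{Y0}(X)+\varepsilon,\qquad \E(\varepsilon\mid W)=0,\label{eq:aux}\\
\lambda(t\mid W)&=\lambda_0(t)\exp\{Z^\top\beta_0+f_{T0}(X)\}.\label{eq:cox}
\end{align}
The closest work is that of \citet{wang}, who fit the two equations with a penalty $\lambda\norm{f_Y-f_T}_n^2/2$. Their main result (Theorem~2) is that the asymptotic covariance $V_\lambda$ of the resulting estimator of $\beta_0$ satisfies $V_\lambda\preceq V_0$, where $V_0$ corresponds to a separate Cox fit. It assumes a fixed finite basis, $f_{Y0}=f_{T0}$, the information identities, and zero covariance between the two scores. Their Theorem~5 passes to growing bases under high-level conditions that are left unverified. Unknown proportionality is left as an extension.

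We construct an estimator with covariance $V^*_\infty\preceq V_0$ that needs none of these assumptions, and we show that no regular estimator does better. Only boundedness, nondegeneracy, a minimal follow-up period and regularity of the covariate effects are required. A change of estimator is necessary: we show that the guarantee for penalization fails as soon as any correlation between the scores is allowed.

The main difficulty is that the efficient weights depend on functions that are only assumed measurable, so no rate is available for estimating them. We compute the resulting first-order bias as a linear functional of the pilot error and estimate it from an independent part of the sample, using bounded weights chosen within each risk set. The use of balancing to avoid rate conditions is taken from \citet{hirshberg}; \citet{pham} apply it to survival curves. We also use regularized moment estimation \citep{carrasco} and multiple sample splits \citep{newey}.

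Section~\ref{sec:model} defines the models and the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:examples} works out two examples exactly. The appendices contain all proofs. The results are first-order asymptotic statements at a fixed law and under local alternatives; we do not study finite-sample performance.

\section{Model and estimation}
\label{sec:model}

\subsection{Outcome models}

We observe $n$ independent copies of $O=(Y,\wt T,\Delta,W)\sim P$, where $W$ is Euclidean, $\wt T=\min(T,C)$, $\Delta=\mathbf 1(T\le C)$ and $T\perp C\mid W$. Follow-up ends at a fixed time $\tau$, so $C\le\tau$. Time integrals are over $[0,\tau]$ unless indicated. Put $m_0(W)=\E(Y\mid W)$, $\eta_0(W)=Z^\top\beta_0+f_{T0}(X)$, $\Lambda_0(t)=\int_0^t\lambda_0$, and
\[
N(t)=\Delta\mathbf 1(\wt T\le t),\qquad R(t)=\mathbf 1(\wt T\ge t),\qquad dM=dN-Re^{\eta_0}d\Lambda_0 .
\]
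The joint law is otherwise unspecified.

Let $b=(b_1,b_2,\dots)$ be a known finite or infinite sequence of functions of $X$. We assume
\[
f_{T0}=\theta_T^\top(b-\E b),\qquad f_{Y0}=\theta_Y^\top(b-\E b),\qquad \theta_T,\theta_Y\in\ell_2 .
\]
Centering is a normalization, since constants are absorbed by $\lambda_0$ and $\alpha_{00}$. \citet{wang} omit the intercept $\alpha_{00}$; we keep it because the origin of $Y$ is arbitrary. Write
\[
u=(1,Z,b),\qquad u_X=(1,0,b).
\]
Let $\mathcal H$ be the closed span of $1,b_1,b_2,\dots$ in $L_2(P)$ and $\Pi$ the orthogonal projection onto it. We use $|\cdot|$ for Euclidean and $\ell_2$ norms and $\norm\cdot$ for $L_2$ norms.

\subsection{Relation between the covariate effects}

Three models are treated together. Each is described by a number $\rho_0$ and a vector $d$, whose coordinates are the directions in which $m_0$ can move while the hazard stays fixed.
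\begin{center}
\begin{tabular}{llll}
\toprule
Model&Restriction&$\rho_0$&$d$\\
\midrule
$\M_1$ (equal)&$f_{Y0}=f_{T0}$&$1$&$(1,Z)$\\
$\M_2$ (proportional)&$f_{Y0}=\rho_0f_{T0}$&unknown&$(1,Z,f_{T0})$\\
$\M_3$ (unrelated)&none&$0$, by convention&$u$\\
\bottomrule
\end{tabular}
\end{center}
Let $\mathcal D$ be the closed span of the coordinates of $d$.

\subsection{Population weights}

Define a finite measure $\mu$ by $\int a\,d\mu=\E\int a(t,W)\,dN(t)$. For $w=(a,c)\in L_2(\mu)\times L_2(P_W)$, let
\[
\phi_w=\int a(t,W)\,dM(t)+c(W)\varepsilon .
\]
Given $\ell\in\R^p$, call $w$ \emph{$\ell$-admissible} if
\begin{equation}
\ip{a}{z^\top Z+h+\gamma}_\mu+\E\{c(\rho_0h+g)\}=\ell^\top z
\label{eq:adm}
\end{equation}
for all $z\in\R^p$, $h\in\mathcal H$, $\gamma\in L_2(\Lambda_0)$ and $g\in\mathcal D$. For $0<\lambda\le\infty$, let $w_\lambda=(a_\lambda,c_\lambda)$ minimize
\begin{equation}
J_\lambda(w)=\E\phi_w^2+\lambda^{-1}\norm{\Pi c}^2
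\label{eq:J}
\end{equation}
over the $\ell$-admissible pairs. By Lemma~\ref{lem:exist} below, $\phi_{w_\lambda}=\ell^\top\phi^*_\lambda$ for a random vector $\phi_\lambda^*$, and we put $V_\lambda^*=\Var(\phi_\lambda^*)$. The choice $\lambda=\infty$ minimizes variance. Finite values protect against local violations of the restriction (Section~\ref{sec:local}).

\subsection{Estimation}
\label{sec:est}

Choose $L=L_n\to\infty$ slowly enough that
\begin{equation}
L^8\Bigl\{n^{-1/4}+\sup_x\sum_{k>n^{1/4}}b_k(x)^2\Bigr\}\to0,
\qquad\text{and put}\qquad \kappa=n^{-1/2}L^{-3}.
\label{eq:tune}
\end{equation}
Divide the sample into three equal folds, discarding at most two observations, and write $\Pp_j$ for the average over fold $j$. Ratios with zero denominator are set to zero. The following steps are carried out for each coordinate vector $\ell$, with $\bar\ell=(0,\ell,0)$ partitioned like $u$.

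\paragraph{Step 1: pilot fits.}
On fold 1, let $(\wt\beta,\wt\theta)$ minimize the average negative log partial likelihood with covariates $(Z,b)$, plus $\kappa(|\beta|^2+|\theta|^2)$. Put
\[
\wt f=\wt\theta^\top(b-\Pp_1b),\qquad \wt\eta=Z^\top\wt\beta+\wt f,\qquad
d\wt\Lambda_j=\frac{d\Pp_jN}{\Pp_j(Re^{\wt\eta})}.
\]
Let $\wt d$ be $d$ with $\wt f$ in place of $f_{T0}$. Obtain $\wt m$ by ridge regression of $Y$ on $\wt d$ in fold 1, with penalty $\kappa$ on the average squared error scale and with offset $\wt f$ in $\M_1$. In $\M_2$, let $\wt\rho$ be the coefficient of $\wt f$; otherwise $\wt\rho=\rho_0$.

\paragraph{Step 2: efficient weights.}
Let $\chi(W)$ consist of $u$ together with the functions $2^{-k}\mathbf 1(W\in B_k)$, where $B_k$ enumerates the boxes with rational corners. Let $\pi(t)=(\{t/(2\tau)\}^k)_{k\ge0}$ and $\psi=\pi\otimes\chi$. For $\xi=(\xi_1,\xi_2)\in\ell_2$ define $a_\xi=\xi_1^\top\psi$, $c_\xi=\xi_2^\top\chi$, and
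\begin{align*}
\wt\phi_\xi&=\int a_\xi\,(dN-Re^{\wt\eta}d\wt\Lambda_1)+c_\xi(Y-\wt m),\\
\wh\Gamma(\xi)&=\Pp_1\Bigl(u\int a_\xi\,dN+\wt\rho\,c_\xi u_X-\bar\ell,\ \int\pi a_\xi\,dN,\ c_\xi\wt d\Bigr).
\end{align*}
Thus $\wh\Gamma$ measures the violation of \eqref{eq:adm}. Let $\wh\xi$ minimize the quadratic function
\[
\wh F(\xi)=\Pp_1\wt\phi_\xi^2+\lambda^{-1}\bigl|(\Pp_1u_Xu_X^\top+L^{-2}I)^{-1/2}\Pp_1(c_\xi u_X)\bigr|^2+L^{-2}|\xi|^2+L^2|\wh\Gamma(\xi)|^2,
\]
and let $(\wh a,\wh c)=(a_{\wh\xi},c_{\wh\xi})$.

\paragraph{Step 3: score and imbalance.}
On fold 2, let the vector $\check c=(\check c_i)$ minimize $\Pp_2(c-\wh c)^2+n|\Pp_2(c\wt d)|^2$. Put
\begin{align*}
\bar a(t)&=\frac{\Pp_2\{\wh a(t,W)R(t)e^{\wt\eta}\}}{\Pp_2\{R(t)e^{\wt\eta}\}},&
A&=\int(\wh a-\bar a)Re^{\wt\eta}\,d\wt\Lambda_2,\\
S&=\Pp_2\Bigl\{\int(\wh a-\bar a)\,dN+\check c\,(Y-\wt m)\Bigr\},&
\wh v&=\Pp_2(Au+\wt\rho\,\check c\,u_X)-\bar\ell .
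\end{align*}

\paragraph{Step 4: risk-set correction.}
For a vector $\omega$ indexed by fold $j$, define
\[
Q_j(\omega;v)=\Pp_j\omega^2+n|v-\Pp_j(\omega u)|^2 .
\]
Let $\tau_0$ be as in Assumption~\ref{ass:risk} below. For $t\le\tau_0$, let $\omega(t)$ minimize $Q_3(\omega;\wh v)$ subject to $|\omega_i|\le L^2R_i(t)$, and put
\[
U=\frac1{\wt\Lambda_3(\tau_0)}\,\Pp_3\int_0^{\tau_0}\omega(t)e^{-\wt\eta}\,dN(t).
\]

The estimator $\ell^\top\wh\beta^*_\lambda$ is the average of $\ell^\top\wt\beta+S-U$ over the three cyclic permutations of the folds. Its covariance is estimated by $\wh V=\Pp_1\wt\phi\wt\phi^\top$, where $\wt\phi$ collects the $p$ functions $\wt\phi_{\wh\xi}$. Every minimization above is strictly convex.

\section{Asymptotic properties}
\label{sec:theory}

\subsection{Regularity conditions and limiting distribution}

Since $\E(\int a\,dM)^2=\norm a_\mu^2$, the space $\mathcal S=\{\int a\,dM:a\in L_2(\mu)\}$ is closed. Let $\varepsilon^\perp$ be $\varepsilon$ minus its projection on $\mathcal S$, and put $\sigma_\perp^2(W)=\E\{(\varepsilon^\perp)^2\mid W\}$.

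\begin{assumption}[Risk sets]\label{ass:risk}
$Z$ is bounded, $\Lambda_0(\tau)<\infty$ and $P(\wt T\ge\tau)>0$. For a known $\tau_0\le\tau$ with $\Lambda_0(\tau_0)>0$, the function $q_0(W)=P(\wt T\ge\tau_0\mid W)$ is bounded away from zero.
\end{assumption}

\begin{assumption}[Basis]\label{ass:basis}
The series $\sum_kb_k(x)^2$ is bounded and converges uniformly, and $\Pi$ is a bounded operator on $L_\infty(P)$.
\end{assumption}

\begin{assumption}[Moments and nonsingularity]\label{ass:mom}
$\E(\varepsilon^4\mid W)$ is bounded and $\sigma_\perp^2(W)$ is bounded away from zero. With $Z^\perp=Z-\Pi Z$, the matrix $\Omega=\E(Z^\perp Z^{\perp\top})$ is positive definite. In $\M_2$, $\norm{f_{T0}}>0$.
\end{assumption}

Assumption~\ref{ass:basis} holds for every bounded finite basis. The condition on $\Pi$ also holds when $\mathcal H=L_2(P_X)$, since $\Pi$ is then a conditional expectation. For $X\in[0,1]^D$, take $b_k=e_k/\{\sqrt k\log(k+1)\}$, where $(e_k)$ is the trigonometric basis of a larger cube, ordered by frequency. This one choice covers all Sobolev functions of every order $s>D/2$ and every distribution of $X$, and $L=\log\log n$ satisfies \eqref{eq:tune}.

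\begin{lemma}\label{lem:exist}
Under Assumptions~\ref{ass:risk}--\ref{ass:mom}, the space $\mathcal H+L_2(\Lambda_0)$ is closed in $L_2(\mu)$. Let $h^*+\gamma^*$ be the projection of $Z$ on it, with $\E h^*=0$, and put $S_0=\int(Z-h^*-\gamma^*)\,dM$. Then $V_0=\Var(S_0)^{-1}$ exists, and
\[
w_0=(\ell^\top V_0(Z-h^*-\gamma^*),\,0)
\]
is $\ell$-admissible. For $0<\lambda\le\infty$, the minimizer $w_\lambda$ exists, is unique and is linear in $\ell$.
\end{lemma}

The matrix $V_0$ is the efficient covariance from the survival data alone \citep{sasieni,huang}. For a finite basis it is the covariance of the separate Cox estimator.

\begin{theorem}\label{thm:limit}
In each of $\M_1$, $\M_2$ and $\M_3$, under Assumptions~\ref{ass:risk}--\ref{ass:mom} and for every fixed $0<\lambda\le\infty$,
\[
\sqrt n(\wh\beta^*_\lambda-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\phi_\lambda^*(O_i)+o_p(1)\rightsquigarrow N(0,V_\lambda^*),
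\qquad \wh V\to_pV_\lambda^* .
\]
\end{theorem}

\subsection{Efficiency under unspecified dependence}

We use submodels with $dP_s/dP=1+s\dot l+O(s^2)$ uniformly, for a bounded score $\dot l$. Along them the Euclidean parameters, finitely many basis coefficients and $\log\lambda_0$ move linearly, the last in a bounded direction. Regularity refers to these submodels. A \emph{gradient} of $\ell^\top\beta$ is a mean-zero $\phi\in L_2(P)$ with $\E(\phi\dot l)=\ell^\top\dot\beta$ along each of them. By Le Cam's third lemma, an asymptotically linear estimator is regular exactly when its influence function is a gradient.

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{ass:risk}--\ref{ass:mom}, the scores form a linear space, and the gradients of $\ell^\top\beta$ are exactly the functions $\phi_w$ with $w$ $\ell$-admissible.
\end{lemma}

The next theorem is the main covariance comparison.

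\begin{theorem}\label{thm:eff}
In each of $\M_1$, $\M_2$ and $\M_3$, under Assumptions~\ref{ass:risk}--\ref{ass:mom}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $0<\lambda'\le\lambda\le\infty$,
\[
V_\infty^*\preceq V_\lambda^*\preceq V_{\lambda'}^*\preceq V_0 .
\]
\item The estimator $\wh\beta_\infty^*$ is regular and efficient: the limit law of any regular estimator is the convolution of $N(0,V_\infty^*)$ with another law. For $z\in\R^p$,
\begin{equation}
z^\top(V_\infty^*)^{-1}z=\inf_{h,\gamma,g}\left[\norm{\dot\eta}_\mu^2+
\E\frac{\{\rho_0h+g-\E(\varepsilon\int\dot\eta\,dM\mid W)\}^2}{\sigma_\perp^2(W)}\right],
\label{eq:info}
\end{equation}
where $\dot\eta=z^\top Z+h+\gamma$ and $(h,\gamma,g)$ ranges over $\mathcal H\times L_2(\Lambda_0)\times\mathcal D$.
\item For $0<\lambda\le\infty$, the strict inequality $\ell^\top V_\lambda^*\ell<\ell^\top V_0\ell$ holds if and only if
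\begin{equation}
\ell^\top V_0\{\rho_0h^*(X)+\E(\varepsilon S_0\mid W)\}\notin\mathcal D .
\label{eq:strict}
\end{equation}
\end{enumerate}
\end{theorem}

The two terms in \eqref{eq:strict} are the two sources of information described in Section~\ref{sec:intro}. The second can give a strict gain even when the covariate effects are unrelated. If it vanishes, there is a gain in $\M_1$ exactly when $\ell^\top V_0h^*\ne0$. In $\M_2$ there is then a gain exactly when $\rho_0\ell^\top V_0h^*$ is not a multiple of $f_{T0}$.

\subsection{Comparison with penalized estimation}
\label{sec:pen}

Consider $\M_1$ with a finite basis. Take $Z$ and $b$ centered, so that the intercept does not affect the formulas of \citet{wang}. Let $s_S$ be the Cox score for $(\beta,\theta_T)$, with variance $\mathcal I_T$. Let $b^\perp$ be the residual of $b$ after linear regression on $Z$, and let $\sigma_Y^2$ be the constant that scales their least-squares criterion. Put
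\[
s_Y=b^\perp\varepsilon/\sigma_Y^2,\qquad E=\E(b^\perp b^{\perp\top})/\sigma_Y^2,\qquad G=\E(bb^\top),
\]
and suppose $\mathcal I_T$, $E$ and $G$ are positive definite. Their linearized estimating equations give the influence function $x_S^\top s_S+x_Y^\top s_Y$ for $\ell^\top\beta$, where $x_S=(x_\beta,x_T)$ and $x_Y$ solve
\begin{equation}
\mathcal I_Tx_S=(\ell,-Ex_Y),\qquad Ex_Y=\lambda G(x_T-x_Y).
\label{eq:pen}
\end{equation}
Its variance is $\ell^\top V_\lambda\ell$, with $V_\lambda$ the sandwich covariance.

\begin{corollary}\label{cor:pen}
Under Assumptions~\ref{ass:risk}--\ref{ass:mom}, $V_\infty^*\preceq V_\lambda$ for every $\lambda\ge0$. If $\E(\varepsilon^2\mid W)=\sigma_Y^2$ and $\E\{\varepsilon\,dM(t)\mid W\}=0$, then $V_\lambda=V_\lambda^*$ for every $\lambda>0$.
\end{corollary}

The last two conditions are the sufficient conditions that \citet{wang} give for their score assumptions. Under them, Theorem~\ref{thm:eff}(i) recovers their ordering and adds monotonicity in $\lambda$. The next result determines what remains of that ordering otherwise.

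\begin{theorem}\label{thm:sharp}
Let $k>0$ and $0\le r\le1$. Suppose $\Var(s_Y)\preceq kE$ and all canonical correlations between $s_S$ and $s_Y$ are at most $r$. Then
\[
V_\lambda\preceq K(r,k)V_0,\qquad K(r,k)=\max_{z\ge0}\frac{1+2r\sqrt k\,z+kz^2}{(1+z^2)^2}.
\]
For each fixed $\lambda>0$, no smaller constant is valid for all such laws in $\M_1$. Moreover, $K(r,k)=1$ if and only if $r=0$ and $k\le2$.
\end{theorem}

Thus the auxiliary information identity can be relaxed by a factor of exactly two, whereas no positive bound on the correlation can replace orthogonality. With the identity in force, the worst inflation is $K(1,1)=(3+2\sqrt2)/4\approx1.46$. That extra components can harm a composite likelihood is a known qualitative phenomenon \citep{xu}.

\subsection{Differences between outcome-specific effects}
\label{sec:local}

Fixed differences are covered by $\M_3$, without a preliminary test. For local differences, let $P\in\M_1$ and let $h$ be a centered finite linear combination of the basis functions. Let $P_{n,h}$ be the point $s=n^{-1/2}$ of a submodel of $\M_3$ that keeps the hazard fixed and changes $m_0$ to $m_0+sh$.

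\begin{proposition}\label{prop:local}
Under Assumptions~\ref{ass:risk}--\ref{ass:mom}, the estimator constructed for $\M_1$ satisfies
\[
\sqrt n\,\ell^\top(\wh\beta_\lambda^*-\beta_0)\rightsquigarrow N\{\E(c_\lambda h),\,\ell^\top V_\lambda^*\ell\}\quad\text{under }P_{n,h}.
\]
The supremum of the second moment of this limit over $\norm h^2\le1/\lambda$ is $J_\lambda(w_\lambda)$. No estimator that is regular and asymptotically linear in $\M_1$ has a smaller supremum.
\end{proposition}

This criterion for trading variance against worst-case bias is that of \citet{armstrong} and \citet{bonhomme}. The competitors include the estimators of Section~\ref{sec:pen} at every penalty level.

\section{Two examples}
\label{sec:examples}

In both examples all regression coefficients and covariate effects are zero, $T$ is exponential and independent of $W$, $C=\tau$, and $b(X)=X$. Write $M=M(\tau)$ and $q=\E M^2=P(T\le\tau)$. Let $X,X'$ be uniform on $\{-1,1\}$ and $\zeta$ standard normal, with $X,X',\zeta,T$ independent. Assumptions~\ref{ass:risk}--\ref{ass:mom} hold in $\M_1$ and $\M_3$ whenever the parameter $r$ below is less than one.

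\subsection{A gain with orthogonal scores}

Take $Z=X'$, $\sigma_Y=1$ and $\varepsilon=rXM/\sqrt q+\sqrt{1-r^2}\,\zeta$. Then $\E(\varepsilon^2\mid W)=1$, and $s_Y=X\varepsilon$ is uncorrelated with $s_S=(ZM,XM)$. The conditions of Theorem~2 of \citet{wang} therefore hold. Since $\mathcal I_T$ is diagonal, \eqref{eq:pen} gives $V_\lambda=V_0=1/q$ for every $\lambda$. On the other hand, $w=(Z/q,-rZX/\sqrt q)$ is admissible, even in $\M_3$, and
\[
\phi_w=(1-r^2)ZM/q-r\sqrt{(1-r^2)/q}\;ZX\zeta .
\]
Hence $V_\infty^*\le(1-r^2)V_\lambda$ for every $\lambda$. The improvement is unbounded as $r\uparrow1$.

\subsection{A loss from penalization}
\label{sec:ex2}

Fix $0<t<1$ and $z>0$. Take
\[
Z=X+tX',\qquad \sigma_Y^2=\frac1{qz^2},\qquad \varepsilon=\sqrt k\,\sigma_Y\bigl(rM/\sqrt q+\sqrt{1-r^2}\,\zeta\bigr).
\]
Then $\Var(s_Y)=kE$, the canonical correlation is $r$, and $V_0=1/(qt^2)$. The variable $Z'=X'-tX$ is uncorrelated with $Z$. For each $y\in\R$,
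\[
\phi(y)=\frac1{1+t^2}\left[\frac{ZM}q+\frac{Z'}t\Bigl\{(1-y)\frac Mq+y\varepsilon\Bigr\}\right]
\]
corresponds to an admissible pair in $\M_1$, and
\begin{equation}
\frac{\E\phi(y)^2}{V_0}=\frac{t^2+(1-y)^2+2r\sqrt k\,y(1-y)/z+ky^2/z^2}{1+t^2}.
\label{eq:exvar}
\end{equation}
Here $G=1$, $b^\perp=-tZ'/(1+t^2)$ and $E=qz^2t^2/(1+t^2)$. With $\varpi=\lambda/(\lambda+E)$, the solution of \eqref{eq:pen} has $x_Y=\varpi x_T$ and $x_T=-1/\{qt^2(1+\varpi z^2)\}$. The penalized influence function is thus $\phi(y)$ with $y=\varpi z^2/(1+\varpi z^2)$, and
\begin{equation}
\frac{V_\lambda}{V_0}=\frac1{1+t^2}\left\{t^2+\frac{1+2r\sqrt k\,\varpi z+k\varpi^2z^2}{(1+\varpi z^2)^2}\right\}.
\label{eq:expen}
\end{equation}
For $k=1$ and $r\ge z=1/2$, every positive penalty gives $V_\lambda>V_0$. In the same model, $y=-1$ in \eqref{eq:exvar} gives $V_\infty^*/V_0\le t^2+8(1-r)$, which can be arbitrarily small.

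\appendix
\section{Proofs of the main results}
\label{app:proofs}

We write $\lesssim$ and $\asymp$ for inequalities up to constants independent of $n$. The notation $Pf$ integrates over a new observation, with estimated functions held fixed. Because $\mathcal S$ is stable under multiplication by bounded functions of $W$, orthogonality to $\mathcal S$ also holds conditionally on $W$.

Two standard bounds are used. By Lenglart's inequality \citep[Section~II.5]{abgk}, a locally square-integrable martingale with predictable variation $O_p(r_n^2)$ is uniformly $O_p(r_n)$, and likewise with $o_p$. By the maximal inequality for classes with bounded uniform entropy \citep[Section~19.6]{vdv},
\begin{equation}
\E\sup_t\bigl|(\Pp_j-P)\{H\,\mathbf 1(\wt T\ge t)\}\bigr|\lesssim n^{-1/2}\norm H_\infty
\label{eq:vc}
\end{equation}
for every fixed $H(O)$, and the same holds with $\mathbf 1(\wt T\le t)$.

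\subsection*{Proof of Lemma~\ref{lem:exist}}
\begin{proof}
The density of $\mu$ with respect to $\Lambda_0\otimes P_W$ is $P(\wt T\ge t\mid W)e^{\eta_0}$. It is bounded above, and it is bounded below for $t\le\tau_0$. Hence
\[
\norm{z^\top Z+h+\gamma}_\mu^2\gtrsim\Var(z^\top Z+h)\ge z^\top\Omega z .
\]
Also $\norm\gamma_\mu\asymp\norm\gamma_{L_2(\Lambda_0)}$, since $P(\wt T\ge\tau)>0$. Two applications of the triangle inequality give, for centered $h\in\mathcal H$,
\begin{equation}
\norm{z^\top Z+h+\gamma}_\mu\asymp|z|+\norm h+\norm\gamma_{L_2(\Lambda_0)}.
\label{eq:direct}
\end{equation}
This proves closedness and the nonsingularity of $\Var(S_0)$. Admissibility of $w_0$ follows from the projection equations.

Next, $\E\phi_w^2\ge\E(c^2\sigma_\perp^2)\gtrsim\norm c^2$ and $\norm a_\mu\le\norm{\phi_w}+\norm{c\varepsilon}$. Therefore $\E\phi_w^2\asymp J_\lambda(w)\asymp\norm w^2$. The admissible set is $w_0$ plus the closed subspace of $0$-admissible pairs. Its element of minimal $J_\lambda$-norm is an orthogonal projection of $w_0$, so it is unique and linear in $\ell$.
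\end{proof}

\subsection*{Proof of Theorem~\ref{thm:limit}}
\begin{proof}
We use the notation and lemmas of Appendix~\ref{app:tech}. Write $(a,c)=w_\lambda$, and let $\delta$ be the pilot error of Lemma~\ref{lem:pilot}, so that $\eta_0-\wt\eta=\delta^\top u$. With probability tending to one, $|\delta|\lesssim1$, all risk-set denominators are bounded away from zero, and by Lemma~\ref{lem:weights}
\[
\norm{\wh a}_\infty+\norm{\partial_t\wh a}_\infty+\norm{\wh c}_\infty\lesssim L .
\]
Moment bounds on folds 2 and 3 are taken conditionally on fold 1. Note that $L^2\kappa=o(n^{-1/2})$.

\emph{The auxiliary term.} We first show that
\begin{equation}
\Pp_2(\check c-\wh c)^2+n|\Pp_2(\check c\,\wt d)|^2=o_p(1).
\label{eq:cbal}
\end{equation}
In $\M_3$, let $e$ be the projection of $\wh c$ on $\mathcal D=\mathcal H\oplus\operatorname{span}(Z^\perp)$. Assumption~\ref{ass:basis} gives $\norm e_\infty=O_p(L)$, and $\norm e\le\norm{\wh c-c}=o_p(1)$ because $c\perp\mathcal D$. Moreover $|\Pp_2(\wh cu)-P(eu)|_*^2=O_p(L^2\nu/n)=o_p(\kappa)$. Lemma~\ref{lem:balance} provides $\omega$ with $Q_2\{\omega;\Pp_2(\wh cu)\}=o_p(1)$. Comparing $\check c$ with $\wh c-\omega$ proves \eqref{eq:cbal}.

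In $\M_1$ and $\M_2$ the normal equations give
\[
\check c=\wh c-\wh y^\top\wt d,\qquad \Pp_2(\check c\,\wt d)=\wh y/n,\qquad
\wh y=(\Pp_2\wt d\,\wt d^\top+n^{-1}I)^{-1}\Pp_2(\wh c\,\wt d).
\]
Here $\wh y=y+O_p(Ln^{-1/2})$, where $y=(P\wt d\,\wt d^\top)^{-1}P(\wh c\,\wt d)$ is $o_p(1)$ because $P(cd)=0$. This again proves \eqref{eq:cbal}. Put $c^\dagger=\wh c-y^\top\wt d$ in these two models, and $c^\dagger=\wh c$ in $\M_3$, where $\wt\rho=0$. In all cases
\begin{equation}
\max_i|\wt\rho\{\check c_i-c^\dagger(W_i)\}|=O_p(Ln^{-1/2}),\qquad \norm{\wt\rho c^\dagger-\rho_0c}=o_p(1).
\label{eq:cdag}
\end{equation}

The vector $\check c$ depends on fold 2 only through its covariates, and $\Pp_2(\check c-c)^2=o_p(1)$. Conditional Chebyshev gives $\Pp_2\{(\check c-c)\varepsilon\}=o_p(n^{-1/2})$. Also $(\wt\rho-\rho_0)\Pp_2(\check c\,\delta^\top u_X)=O_p(\kappa)$. With \eqref{eq:mrep} and \eqref{eq:cbal}, this yields
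\begin{equation}
\Pp_2\{\check c(Y-\wt m)\}=\Pp_2(c\varepsilon)+\delta^\top\Pp_2(\wt\rho\,\check c\,u_X)+o_p(n^{-1/2}).
\label{eq:SY}
\end{equation}

\emph{The survival term.} For $0\le s\le1$, let $\bar a_s$ be the risk-set mean of $\wh a$ in fold 2 with weights $Re^{\wt\eta+s\delta^\top u}$. Then $\bar a_0=\bar a$ and
\[
\Pp_2\int(\wh a-\bar a)\,dN=\Pp_2\int(\wh a-\bar a_1)\,dM+\int(\bar a_1-\bar a_0)\,d\Pp_2N .
\]
By \eqref{eq:adm}, $P\{a(t,W)R(t)e^{\eta_0}\}=0$ for $\Lambda_0$-almost every $t$. The conditional mean of $\int\{\Pp_2(\wh aRe^{\eta_0})\}^2d\Lambda_0$ is therefore $O(\norm{\wh a-a}_\mu^2+L^2/n)$, and so $\int\bar a_1^2\,d\Lambda_0=o_p(1)$. The martingale $\Pp_2\int(\wh a-a-\bar a_1)\,dM$ thus has predictable variation $o_p(1/n)$ and is $o_p(n^{-1/2})$.

The derivative $\partial_s\bar a_s$ is the risk-set covariance of $\wh a$ and $\delta^\top u$. The second derivative is a mixed third central moment, bounded by $2\norm{\wh a}_\infty$ times the risk-set variance of $\delta^\top u$. It is therefore $O_p\{L\,\Pp_2(\delta^\top u)^2\}=O_p(L\kappa)$, uniformly in $s$ and $t$. The integral of the first derivative at $s=0$ against $d\Pp_2N$ equals $\delta^\top\Pp_2(Au)$. Combining these facts with \eqref{eq:SY} and $\ell^\top(\wt\beta-\beta_0)=-\delta^\top\bar\ell$ gives
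\begin{equation}
\ell^\top(\wt\beta-\beta_0)+S=\Pp_2\phi_{w_\lambda}+\delta^\top\wh v+o_p(n^{-1/2}).
\label{eq:key}
\end{equation}

\emph{The imbalance.} Define
\[
\bar a^\dagger=\frac{P(\wh aRe^{\wt\eta})}{P(Re^{\wt\eta})},\qquad d\Lambda^\dagger=\frac{dPN}{P(Re^{\wt\eta})},\qquad
A^\dagger=\int(\wh a-\bar a^\dagger)Re^{\wt\eta}\,d\Lambda^\dagger .
\]
Write $\wh a(t,\cdot)=\wh a(0,\cdot)+\int_0^t\partial_s\wh a(s,\cdot)\,ds$ and apply \eqref{eq:vc}. This gives $\norm{\bar a-\bar a^\dagger}_\infty=O_p(Ln^{-1/2})$. The same inequality gives $\norm{\wt\Lambda_2-\Lambda^\dagger}_\infty=O_p(n^{-1/2})$. The function $(\wh a-\bar a^\dagger)R$ has supremum and total variation $O_p(L)$ in $t$, uniformly over subjects. Integration by parts yields $\max_i|A_i-A^\dagger(O_i)|=O_p(Ln^{-1/2})$.

Put $v=P(A^\dagger u+\wt\rho c^\dagger u_X)-\bar\ell$. Replacing $(A,\check c)$ by $(A^\dagger,c^\dagger)$ changes $\wh v$ by at most $O_p(Ln^{-1/2})\,\Pp_2(|u|_*+|u_X|_*)$ in the norm $|\cdot|_*$. What remains is an average of conditionally independent vectors with mean $v$. By Lemma~\ref{lem:gram},
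\begin{equation}
|\wh v-v|_*^2=O_p(L^2\nu/n)=o_p(\kappa).
\label{eq:vhat}
\end{equation}

Let $A^*=\int aRe^{\eta_0}d\Lambda_0$. The density of $e^{\wt\eta}d\Lambda^\dagger$ with respect to $e^{\eta_0}d\Lambda_0$ is $e^{-\delta^\top u}P(Re^{\eta_0})/P(Re^{\wt\eta})$, which differs from one by $O_p(\sqrt\kappa)$ in $L_2(\mu)$. Also $\norm{\bar a^\dagger}_\mu\lesssim\norm{\wh a-a}_\mu+O_p(L\sqrt\kappa)$. Hence
\[
\norm{A^\dagger-A^*}\lesssim\norm{\wh a-a}_\mu+O_p(L\sqrt\kappa)=o_p(1).
\]
Now put
\[
e_1=\Pi(A^\dagger+\wt\rho c^\dagger),\qquad e=e_1+Z^{\perp\top}\Omega^{-1}\{P(A^\dagger Z)-\ell-P(e_1Z)\}.
\]
Then $P(eu)=v$, and $\norm e_\infty=O_p(L)$ by Assumption~\ref{ass:basis}. Admissibility gives $\Pi(A^*+\rho_0c)=0$ and $P(A^*Z)=\ell$. With \eqref{eq:cdag}, it follows that $\norm e=o_p(1)$. By \eqref{eq:vhat} and Lemma~\ref{lem:balance}, $Q_3\{\omega(\tau_0);\wh v\}=o_p(1)$. Risk sets are nested, so $\omega(\tau_0)$ is feasible at every earlier time. Therefore
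\begin{equation}
\sup_{t\le\tau_0}Q_3\{\omega(t);\wh v\}=o_p(1).
\label{eq:Qsmall}
\end{equation}

\emph{The correction.} Given folds 1 and 2, $\omega(t)$ is a function of the fold-3 covariates and the risk set at $t$, so it is predictable. By \eqref{eq:Qsmall}, $\Pp_3\int_0^{\tau_0}\omega e^{-\wt\eta}dM$ has predictable variation $o_p(1/n)$. Hence
\[
\wt\Lambda_3(\tau_0)U=\int_0^{\tau_0}\Pp_3\{\omega(t)e^{\delta^\top u}\}\,d\Lambda_0(t)+o_p(n^{-1/2}).
\]
Expand the exponential to first order. The remainder is $O_p(L^2\kappa)$ because $|\omega_i|\le L^2$. By \eqref{eq:Qsmall}, $\Pp_3\{\omega(t)u\}=\wh v+o_p(n^{-1/2})$ uniformly in $t$. The first coordinate of $\wh v$ is $o_p(n^{-1/2})$, by $\Pp_2A=0$ and \eqref{eq:cbal}, so the constant term of the expansion is negligible. Thus
\[
\wt\Lambda_3(\tau_0)U=\Lambda_0(\tau_0)\,\delta^\top\wh v+o_p(n^{-1/2}).
\]
By Cauchy--Schwarz, $\delta^\top\wh v=\Pp_3\{\omega(\tau_0)\delta^\top u\}+o_p(n^{-1/2})=O_p(\sqrt\kappa)$. Since $\wt\Lambda_3(\tau_0)-\Lambda_0(\tau_0)=O_p(\sqrt\kappa)$, we obtain $U=\delta^\top\wh v+o_p(n^{-1/2})$.

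Subtract this from \eqref{eq:key} and average over the three permutations to obtain the stated expansion. Consistency of $\wh V$ is part of Lemma~\ref{lem:weights}.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:grad}}
\begin{proof}
Along a submodel, the log hazard and the auxiliary mean have bounded derivatives $\dot\eta=z^\top Z+h+\gamma$ and $\dot m=\rho_0h+g$, with $z=\dot\beta$. The parameter paths allow $h$, $\gamma$ and $g$ to range over dense subspaces of $\mathcal H$, $L_2(\Lambda_0)$ and $\mathcal D$. Differentiating the two model restrictions gives
\begin{equation}
\E(\phi_w\dot l)=\ip a{\dot\eta}_\mu+\E(c\,\dot m)
\label{eq:score}
\end{equation}
for bounded $w$, and then for all $w$ by continuity. Thus admissible pairs give gradients. For the converse, we show that every bounded mean-zero solution $\dot l$ of \eqref{eq:score} is a score, and that solutions exist for every parameter path.

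For bounded $H$ we have $|\E(H\int a\,dM)|\le2\norm H_\infty\int|a|\,d\mu$. The projection $\Pi_{\mathcal S}H$ therefore has a bounded integrand and is itself bounded. It follows that bounded functions are dense in $\mathcal N$, the orthogonal complement of $\mathcal S$ and the constants.

Let $\varepsilon_B=\varepsilon\mathbf 1(|\varepsilon|\le B)$ and $H_1=\varepsilon_B-\E(\varepsilon_B\mid W)-\Pi_{\mathcal S}\varepsilon_B$. By Assumption~\ref{ass:mom},
\[
\E(H_1\varepsilon\mid W)=\E(\varepsilon_B\varepsilon^\perp\mid W)=\sigma_\perp^2(W)+O(1/B)
\]
uniformly. For large $B$, the function $H_0=H_1/\E(H_1\varepsilon\mid W)$ is bounded and satisfies $\E(H_0\varepsilon\mid W)=1$. Its products with bounded functions of $W$ lie in $\mathcal N$.

The bounded mean-zero solutions of \eqref{eq:score} are the functions $\dot l=\int\dot\eta\,dM+H$ with $H\in\mathcal N$ bounded and $\E(\varepsilon\dot l\mid W)=\dot m$. One is obtained by taking $H$ to be $H_0$ times a function of $W$. Fix any solution, and let $m_s=m_0+s\dot m+O(s^2)$ be the auxiliary mean along the parameter path. Define
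\begin{align*}
\mathcal L_s&=\exp\Bigl\{s\int\dot\eta\,dN-\int(e^{s\dot\eta}-1)Re^{\eta_0}d\Lambda_0\Bigr\},\\
r_s(W)&=-\frac{\E\{\mathcal L_s(1+sH)(Y-m_s)\mid W\}}{\E\{\mathcal L_sH_0(Y-m_s)\mid W\}},\qquad
dP_s=\mathcal L_s(1+sH+r_sH_0)\,dP .
\end{align*}
The numerator of $r_s$ is $O(s^2)$ and its denominator is $1+O(s)$, uniformly. Since $sH+r_sH_0\in\mathcal N$, the measure $(1+sH+r_sH_0)\,dP$ is a probability for small $s$, with the same event hazard given $W$ as $P$. By the likelihood formula for counting processes \citep[Section~II.7]{abgk}, multiplication by $\mathcal L_s$ gives a probability whose event hazard is multiplied by $e^{s\dot\eta}$. Such an observed-data law can be generated by conditionally independent event and censoring times \citep{tsiatis}. The choice of $r_s$ makes $m_s$ the conditional mean of $Y$. Thus $P_s$ is a submodel with score $\dot l$, and the scores form a linear space.

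Finally, let $\phi$ be a gradient and put $c=\E(\phi H_0\mid W)$. For bounded $H\in\mathcal N$, the function $H-\E(H\varepsilon\mid W)H_0$ is a score with all parameters fixed. Hence $\E\{(\phi-c\varepsilon)H\}=0$. By density, $\phi-c\varepsilon\in\mathcal S$, so $\phi=\phi_w$ for some $w$. Equation~\eqref{eq:score} and continuity now give \eqref{eq:adm}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:eff}}
\begin{proof}
(i) We have $\ell^\top V_\lambda^*\ell\le J_\lambda(w_\lambda)\le J_\lambda(w_0)=\ell^\top V_0\ell$. For $\lambda'<\lambda$, add the inequalities $J_\lambda(w_\lambda)\le J_\lambda(w_{\lambda'})$ and $J_{\lambda'}(w_{\lambda'})\le J_{\lambda'}(w_\lambda)$. This gives $\norm{\Pi c_{\lambda'}}\le\norm{\Pi c_\lambda}$. The first of them then gives $\ell^\top V_\lambda^*\ell\le\ell^\top V_{\lambda'}^*\ell$.

(ii) By Lemma~\ref{lem:grad}, $\ell^\top\phi_\infty^*$ is the gradient of smallest norm, so $\phi^*_\infty$ is the efficient influence function. For a linear tangent space, the convolution theorem \citep[Theorem~25.20]{vdv} states that every regular limit law has the centered normal law with this covariance as a convolution factor. Regularity of $\wh\beta_\infty^*$ follows from Theorem~\ref{thm:limit}.

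To prove \eqref{eq:info}, define
\[
s(\dot\eta,\dot m)=\int\dot\eta\,dM+\frac{\dot m-\E(\varepsilon\int\dot\eta\,dM\mid W)}{\sigma_\perp^2(W)}\,\varepsilon^\perp .
\]
This function belongs to the closed space $\{\phi_w\}$, and direct calculation gives $\E\{\phi_ws(\dot\eta,\dot m)\}=\ip a{\dot\eta}_\mu+\E(c\,\dot m)$. Admissibility thus means that $\phi_w$ is orthogonal to all $s(h+\gamma,\rho_0h+g)$ and has covariance $\ell$ with $s(Z,0)$. Let $S_*$ be the residual of $s(Z,0)$ after projection on the closure of the former functions. Then $z^\top\Var(S_*)z$ is the right side of \eqref{eq:info}, which is at least $z^\top V_0^{-1}z$. The admissible function of smallest norm is $\ell^\top\Var(S_*)^{-1}S_*$, and \eqref{eq:info} follows.

(iii) If $w_\lambda\ne w_0$, uniqueness makes the first chain of inequalities in (i) strict. So equality holds exactly when $w_\lambda=w_0$. Since $w_0$ has second component zero, this means that $\E(\phi_{w_0}\phi_w)=0$ for every $0$-admissible $w=(a,c)$. For such a pair, \eqref{eq:adm} gives
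\[
\E(\phi_{w_0}\phi_w)=\E\bigl[c\;\ell^\top V_0\{\rho_0h^*+\E(\varepsilon S_0\mid W)\}\bigr].
\]
The second components of $0$-admissible pairs lie in $\mathcal D^\perp$. Conversely, let $c\perp\mathcal D$. Then $\E c=0$, and by \eqref{eq:direct} the functional $z^\top Z+h+\gamma\mapsto-\rho_0\E(ch)$ is well defined and continuous. Its Riesz representer $a$ makes $(a,c)$ $0$-admissible. Thus $c$ ranges over all of $\mathcal D^\perp$, which proves the criterion.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:pen}}
\begin{proof}
The penalized influence function is $\phi_w$, where $c=x_Y^\top b^\perp/\sigma_Y^2$ and $a$ is $x_\beta^\top Z+x_T^\top b$ minus its population risk-set mean. We have $c\perp(1,Z)$, $\E(cb)=Ex_Y$ and $\ip a{(Z,b)}_\mu=\mathcal I_Tx_S$. By \eqref{eq:pen}, $w$ is $\ell$-admissible, which proves the first assertion.

Equation~\eqref{eq:pen} also gives $\Pi c=\lambda(x_T-x_Y)^\top b$. Under the additional conditions, $\E\phi_w^2=\norm a_\mu^2+\sigma_Y^2\norm c^2$ for every pair. The $J_\lambda$-inner product of $w$ with a $0$-admissible $(a',c')$ is then
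\[
\{-x_T+x_Y+(x_T-x_Y)\}^\top\E(c'b)=0 .
\]
Hence $w=w_\lambda$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
For $\ell\ne0$, let $s^2=x_S^\top\mathcal I_Tx_S>0$, and define $z\ge0$ by $x_Y^\top Ex_Y=s^2z^2$. From \eqref{eq:pen},
\[
\ell^\top x_\beta=s^2+s^2z^2+\lambda(x_T-x_Y)^\top G(x_T-x_Y)\ge s^2(1+z^2).
\]
Since $V_0$ is the leading block of $\mathcal I_T^{-1}$, Cauchy--Schwarz gives $(\ell^\top x_\beta)^2\le s^2\,\ell^\top V_0\ell$. Thus $s^2\le\ell^\top V_0\ell/(1+z^2)^2$. The hypotheses imply
\[
\ell^\top V_\lambda\ell\le s^2(1+2r\sqrt k\,z+kz^2)\le K(r,k)\,\ell^\top V_0\ell .
\]
For sharpness, fix $\lambda>0$ and let $t\downarrow0$ in Section~\ref{sec:ex2}. Then $\varpi\to1$, and \eqref{eq:expen} tends to the ratio that defines $K$, at an arbitrary $z>0$. Finally, $2r\sqrt k\,z+kz^2\le2z^2+z^4$ holds for all $z\ge0$ exactly when $r=0$ and $k\le2$.
\end{proof}

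\subsection*{Proof of Proposition~\ref{prop:local}}
\begin{proof}
The required submodels exist by the proof of Lemma~\ref{lem:grad}. By that lemma, a regular asymptotically linear estimator in $\M_1$ has influence function $\phi_w$ with $w$ admissible. Le Cam's third lemma and \eqref{eq:score}, with $\dot\eta=0$ and $\dot m=h$, give the limit $N\{\E(ch),\E\phi_w^2\}$. Since $\E c=0$, the supremum of $\{\E(ch)\}^2$ over the stated $h$ is $\norm{\Pi c}^2/\lambda$. The worst-case second moment is thus $J_\lambda(w)$, which is smallest at $w_\lambda$.
\end{proof}

\section{Details for the pilot fits and the weights}
\label{app:tech}

Assumptions~\ref{ass:risk}--\ref{ass:mom} hold throughout. Put
\[
\Sigma=P(uu^\top),\quad \Sigma_\kappa=\Sigma+\kappa I,\quad |x|_\kappa^2=x^\top\Sigma_\kappa x,\quad |x|_*^2=x^\top\Sigma_\kappa^{-1}x,\quad \nu=P|u|_*^2 .
\]

\subsection{Gram operators}

\begin{lemma}\label{lem:gram}
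We have $L^2\nu/n=o(\kappa)$ and $P|u_X|_*^2\lesssim\nu$. For $B=1$ or $B=R(\tau_0)$,
\[
\norm{\Sigma_\kappa^{-1/2}(\Pp_j-P)(Buu^\top)\Sigma_\kappa^{-1/2}}_{\rm op}=o_p(1).
\]
In particular, with probability tending to one, $\Pp_j(Buu^\top)+\kappa I$ lies between two fixed positive multiples of $\Sigma_\kappa$.
\end{lemma}

\begin{proof}
If $\sigma_i$ are the decreasing eigenvalues of $\Sigma$, then $\nu=\sum_i\sigma_i/(\sigma_i+\kappa)$. For $m=1+p+\lfloor n^{1/4}\rfloor$ we have $\sum_{i>m}\sigma_i\le\sum_{i>m}\Sigma_{ii}$. Hence
\[
\nu\le m+\kappa^{-1}\sup_x\sum_{k>n^{1/4}}b_k(x)^2,
\]
and \eqref{eq:tune} gives $L^2\nu/(n\kappa)\to0$. If $x_Z$ is the middle block of $x$, then $|x|_\kappa^2\ge x_Z^\top\Omega x_Z$. By duality, $|u-u_X|_*$ is bounded. Since $\nu\gtrsim1$, the second claim follows. The squared Hilbert--Schmidt norm of the displayed operator has mean $\lesssim P|u|_*^4/n\lesssim\nu/(n\kappa)\to0$. The last claim uses the lower bound on $q_0$.
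\end{proof}

\subsection{Rate of the pilot estimators}

Let $\delta=(\wt\theta^\top\Pp_1b-\theta_T^\top Pb,\ \beta_0-\wt\beta,\ \theta_T-\wt\theta)$. Then $\delta^\top u=\eta_0-\wt\eta$ and $\delta^\top u_X=f_{T0}-\wt f$.

\begin{lemma}\label{lem:pilot}
With probability tending to one, $|\delta|\lesssim1$. The $L_2(P)$ and $L_2(\Pp_j)$ norms of $\delta^\top u$, $\delta^\top u_X$ and $\wt m-m_0$ are $O_p(\sqrt\kappa)$, as are $|\wt\rho-\rho_0|$ and $\norm{\wt\Lambda_j-\Lambda_0}_\infty$. Moreover,
\begin{equation}
m_0-\wt m=\rho_0\,\delta^\top u_X+y_0^\top\wt d\qquad\text{for some $y_0$ with }|y_0|=O_p(1).
\label{eq:mrep}
\end{equation}
\end{lemma}

\begin{proof}
Write $\vartheta_0=(\beta_0,\theta_T)$ and consider increments $x$ with $|x|\le2|\vartheta_0|+1$. Let $v(x)=\Var\{x^\top(Z,b)\}$, and extend $x$ by a first coordinate to a vector $x^\circ$ with $P(x^{\circ\top}u)=0$. Then $|x^\circ|_\kappa^2=v(x)+O(\kappa)$.

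The linear term of the negative log partial likelihood at $\vartheta_0$ is $-x^{\circ\top}\Pp_1\int(u-\bar u)\,dM$, where $\bar u$ is the empirical risk-set mean under $\eta_0$. By the martingale isometry, $\E|\Pp_1\int(u-\bar u)\,dM|_*^2\lesssim\nu/n=o(\kappa)$.

On the ball of increments, each subject at risk at $\tau_0$ has normalized risk-set weight $\gtrsim1/n$ at every $t\le\tau_0$. The second derivative in direction $x$ is therefore at least a constant times
\[
\Pp_1N(\tau_0)\,\min_{s\in\R}\Pp_1[R(\tau_0)\{x^\top(Z,b)-s\}^2].
\]
The minimizing $s$ is bounded and $PN(\tau_0)>0$. By Lemma~\ref{lem:gram}, this expression is at least a positive multiple of $v(x)$, minus $o_p(\kappa)$. Uniformly on the ball, the increment of the penalized criterion is consequently at least
\[
c_1v(x)+\kappa|x|(|x|-2|\vartheta_0|)-o_p(\kappa)
\]
for a constant $c_1>0$. This is positive on the boundary with probability tending to one. By convexity the minimizer lies inside the ball, and its increment satisfies $v(x)=O_p(\kappa)$.

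Since $\Omega\succ0$, it follows that $|\wt\beta-\beta_0|=O_p(\sqrt\kappa)$. Also $P(\delta^\top u_X)=\wt\theta^\top(\Pp_1-P)b=O_p(n^{-1/2})$. These facts give the $L_2(P)$ bounds for $\delta^\top u$ and $\delta^\top u_X$, and Lemma~\ref{lem:gram} gives the empirical ones. Replacing $\wt\eta$ by $\eta_0$ in $\wt\Lambda_j$ changes it by $O_p(\sqrt\kappa)$ uniformly. The remaining martingale error is $O_p(n^{-1/2})$.

In $\M_3$, write $m_0=y^\top u$. The ridge error is $(\Pp_1uu^\top+\kappa I)^{-1}\{\Pp_1(u\varepsilon)-\kappa y\}$. By Lemma~\ref{lem:gram}, its $|\cdot|_\kappa$ norm is $O_p(\sqrt{\nu/n}+\sqrt\kappa)=O_p(\sqrt\kappa)$, so its $\ell_2$ norm is $O_p(1)$. In $\M_1$ and $\M_2$ the regression is finite-dimensional and $P(dd^\top)\succ0$. The entries of its normal equations converge at rate $\sqrt\kappa$, and so do the coefficients. In each case \eqref{eq:mrep} follows by substituting $f_{T0}=\wt f+\delta^\top u_X$.
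\end{proof}

\subsection{Consistency of the efficient weights}

\begin{lemma}\label{lem:weights}
We have $\norm{(\wh a,\wh c)-w_\lambda}=o_p(1)$ and $\wh V\to_pV_\lambda^*$. With probability tending to one, $|\wh\xi|\lesssim L$.
\end{lemma}

\begin{proof}
Put $\epsilon=L^{-2}$ and $\Psi\xi=(a_\xi,c_\xi)$. The operator $\Psi$ is bounded and has dense range. The population version of $\wh\Gamma$ is $\mathcal G(\Psi\xi-w_\lambda)$, where
\[
\mathcal Gw=\bigl(\ip au_\mu+\rho_0P(cu_X),\ \ip a\pi_\mu,\ P(cd)\bigr).
\]
A pair is admissible exactly when $\mathcal G(w-w_\lambda)=0$. The vector $\Psi^*w$ contains $\ip au_\mu$, $\ip a\pi_\mu$ and $P(cu)$, so $|\mathcal Gw|\lesssim|\Psi^*w|$. By the spectral theorem,
\[
p_\epsilon(c)=|(Pu_Xu_X^\top+\epsilon I)^{-1/2}P(cu_X)|^2\uparrow\norm{\Pi c}^2\qquad(\epsilon\downarrow0).
\]
The population criterion is
\[
F_\epsilon(\xi)=\E\phi_{\Psi\xi}^2+\lambda^{-1}p_\epsilon(c_\xi)+\epsilon|\xi|^2+\epsilon^{-1}|\mathcal G(\Psi\xi-w_\lambda)|^2 .
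\]

Let $\mathcal T=\Psi\Psi^*$, which is injective, and $\xi_\epsilon=\Psi^*(\mathcal T+\epsilon I)^{-1}w_\lambda$. The spectral theorem and dominated convergence give
\[
\Psi\xi_\epsilon-w_\lambda=-\epsilon(\mathcal T+\epsilon I)^{-1}w_\lambda\to0,\qquad
\epsilon|\xi_\epsilon|^2=\ip{w_\lambda}{\epsilon\mathcal T(\mathcal T+\epsilon I)^{-2}w_\lambda}\to0 .
\]
Since $\Psi^*(\Psi\xi_\epsilon-w_\lambda)=-\epsilon\xi_\epsilon$, the last term of $F_\epsilon(\xi_\epsilon)$ also tends to zero. Hence $\limsup F_\epsilon(\xi_\epsilon)\le J_\lambda(w_\lambda)$.

Conversely, suppose $\limsup F_\epsilon(\xi'_\epsilon)\le J_\lambda(w_\lambda)$ along a sequence $\epsilon\to0$. Then $\Psi\xi'_\epsilon$ is bounded, and any weak subsequential limit $w=(a,c)$ is admissible. Along that subsequence, the first term of $F_\epsilon$ has lower limit at least $\E\phi_w^2$. Using $p_\epsilon\ge p_{\epsilon'}$ for a fixed $\epsilon'\ge\epsilon$ and then letting $\epsilon'\downarrow0$, the second has lower limit at least $\lambda^{-1}\norm{\Pi c}^2$. Thus $J_\lambda(w)\le J_\lambda(w_\lambda)$. It follows that $w=w_\lambda$ and that the first term converges to $\E\phi_{w_\lambda}^2$. This term is the square of an equivalent Hilbert norm, so $\Psi\xi'_\epsilon\to w_\lambda$ strongly.

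It remains to compare $\wh F$ with $F_\epsilon$. Write $\phi_{\Psi\xi}=\xi^\top s$ and $\wt\phi_\xi=\xi^\top\wt s$. Since $|\psi|$ and $|\partial_t\psi|$ are bounded, integration by parts gives
\[
|\wt s-s|\lesssim\norm{\wt\Lambda_1-\Lambda_0}_\infty+|\delta^\top u|+|\wt m-m_0|
\]
with probability tending to one. As $P|s|^4<\infty$, Lemma~\ref{lem:pilot} yields
\begin{equation}
\norm{\Pp_1\wt s\,\wt s^\top-Pss^\top}_{\rm op}=O_p(\sqrt\kappa).
\label{eq:cov}
\end{equation}
The linear part of $\wh\Gamma$ converges in operator norm at the same rate, by Lemma~\ref{lem:pilot} and the variance bound for averages of bounded Hilbert--Schmidt operators. By the resolvent identity, the operator in the second term of $\wh F$ has error $O_p(L^4n^{-1/2})$. Since $|\xi|^2\le L^2F_\epsilon(\xi)$ and $L^6\sqrt\kappa\to0$, uniformly in $\xi$,
\[
|\wh F(\xi)-F_\epsilon(\xi)|\le O_p(L^4\sqrt\kappa)(1+|\xi|^2)\le o_p(1)\{1+F_\epsilon(\xi)\}.
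\]
From $\wh F(\wh\xi)\le\wh F(\xi_\epsilon)$ we obtain $F_\epsilon(\wh\xi)\le J_\lambda(w_\lambda)+o_p(1)$. This gives the bound on $\wh\xi$. The preceding paragraph, applied along almost surely convergent subsequences, gives consistency of $\Psi\wh\xi$. Finally, \eqref{eq:cov} and $L^2\sqrt\kappa\to0$ give consistency of $\wh V$.
\end{proof}

\subsection{Balancing within a risk set}

\begin{lemma}\label{lem:balance}
Let $e(W)$ be determined by fold 1, with $\norm e=o_p(1)$ and $\norm e_\infty=O_p(L)$. Let $v$ be any random vector with $|v-P(eu)|_*^2=o_p(\kappa)$. Then, for $j=2,3$,
\[
\min\{Q_j(\omega;v):|\omega_i|\le L^2R_i(\tau_0)\}=o_p(1).
\]
\end{lemma}

\begin{proof}
Put $x=v-\Pp_j\{R(\tau_0)eu/q_0\}$. Given fold 1, the average has mean $P(eu)$ and variance $O_p(L^2\nu/n)$ in the norm $|\cdot|_*$. Hence $|x|_*^2=o_p(\kappa)$. Define
\[
y=[\Pp_j\{R(\tau_0)uu^\top\}+\kappa I]^{-1}x,\qquad \omega=R(\tau_0)(e/q_0+y^\top u).
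\]
Lemma~\ref{lem:gram} gives $\kappa|y|^2\le|y|_\kappa^2\lesssim|x|_*^2$, so $|y|=o_p(1)$. Thus $\Pp_j\omega^2=o_p(1)$, and $\omega$ is feasible with probability tending to one because $\max_i|\omega_i|=O_p(L)$. Finally, $v-\Pp_j(\omega u)=\kappa y$ and $n\kappa^2\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ai and Chen(2003)]{ai}
Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica} 71, 1795--1843.

\bibitem[Andersen et~al.(1993)]{abgk}
Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Armstrong and Koles\'ar(2021)]{armstrong}
Armstrong, T.~B. and Koles\'ar, M. (2021). Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12, 77--108.

\bibitem[Bonhomme and Weidner(2022)]{bonhomme}
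Bonhomme, S. and Weidner, M. (2022). Minimizing sensitivity to model misspecification. \emph{Quantitative Economics} 13, 907--954.

\bibitem[Carrasco and Florens(2000)]{carrasco}
Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

\bibitem[Chamberlain(1992)]{chamberlain}
Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60, 567--596.

\bibitem[Chen et~al.(2023)]{chen}
Chen, C., Yu, T., Shen, B. and Wang, M. (2023). Synthesizing secondary data into survival analysis to improve estimation efficiency. \emph{Biometrical Journal} 65.

\bibitem[Gray and Li(2002)]{gray}
Gray, R.~J. and Li, Y. (2002). Optimal weight functions for marginal proportional hazards analysis of clustered failure time data. \emph{Lifetime Data Analysis} 8, 5--19.

\bibitem[Hayakawa and Asai(2025)]{hayakawa}
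Hayakawa, T. and Asai, S. (2025). Debiased maximum-likelihood estimators for hazard ratios under kernel-based machine-learning adjustment. arXiv:2507.17686.

\bibitem[Hirshberg and Wager(2021)]{hirshberg}
Hirshberg, D.~A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics} 49, 3206--3227.

\bibitem[Hristache and Patilea(2016)]{hristache}
Hristache, M. and Patilea, V. (2016). Semiparametric efficiency bounds for conditional moment restriction models with different conditioning variables. \emph{Econometric Theory} 32, 917--946.

\bibitem[Huang(1999)]{huang}
Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. \emph{Annals of Statistics} 27, 1536--1563.

\bibitem[Newey and Robins(2018)]{newey}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\bibitem[Pham et~al.(2023)]{pham}
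Pham, K., Hirshberg, D.~A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

\bibitem[Sasieni(1992)]{sasieni}
Sasieni, P. (1992). Information bounds for the conditional hazard ratio in a nested family of regression models. \emph{Journal of the Royal Statistical Society, Series B} 54, 617--635.

\bibitem[Tsiatis(1975)]{tsiatis}
Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proceedings of the National Academy of Sciences} 72, 20--22.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wang et~al.(2026)]{wang}
Wang, X., Li, K., Yang, L. and Ma, W. (2026). Information borrowing for Cox regression with an auxiliary outcome. arXiv:2609.33069.

\bibitem[Xu et~al.(2024)]{xu}
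Xu, L., Reid, N. and Xu, X. (2024). A note on information bias and efficiency of composite likelihood. \emph{Statistica Sinica} 34, 523--526.

\bibitem[Zellner(1962)]{zellner}
Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. \emph{Journal of the American Statistical Association} 57, 348--368.

\bibitem[Zheng et~al.(2026)]{zheng}
Zheng, S., Song, Y., Chiang, J., Zhou, J., Zhou, H. and Li, G. (2026). Semiparametric transfer learning for estimation and inference in Cox models. arXiv:2612.12217.

\bibitem[Zhong et~al.(2022)]{zhong}
Zhong, Q., Mueller, J. and Wang, J.-L. (2022). Deep learning for the partially linear Cox model. \emph{Annals of Statistics} 50, 1348--1375.

\bibitem[Zhuang et~al.(2026)]{zhuang}
Zhuang, Z., Zhao, J. and Li, G. (2026). Robust and safe prediction-assisted inference for Cox regression with right-censored data. arXiv:2612.25481.

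\end{thebibliography}
\end{document}
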